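# INVARIANCE PRINCIPLES OF EVERY ORDER FOR $U$-PROCESSES OF FUNCTIONALS OF MIXING PROCESSES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study $U$-processes of degree $m$, indexed by a bounded monotone one-parameter family of kernels, when the data are a functional of an absolutely regular process. Borovkova, Burton and Dehling obtained a Gaussian limit for $m=2$. We show, for any $r\le m$, that the sum of the Hoeffding terms of order at least $r$, multiplied by $n^{r/2}$, converges in $D[0,1]$ to a continuous process described by multiple Wiener–Itô integrals. We assume that the kernel, integrated over all but $r-1$ variables, is uniformly $\kappa$-Hölder in the parameter. The mixing coefficients must be $O(k^{-b})$ with $b>r$, and an integrated approximation error must be $O(k^{-a})$ with $a>r(1+\kappa)/(2\kappa)$. For even $r$, certain expectations must also be continuous in the parameter. The bound on $a$ is optimal, and for $\kappa=1$ the threshold for $b$ cannot be lowered either. The case $r=1$ contains the earlier theorem. As an application we find the limit of the correlation integral process of the doubling map on the circle, where the Gaussian limit vanishes.

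## 1. INTRODUCTION

We begin by explaining why limit theorems beyond the Gaussian one are needed in dimension estimation. We then describe our results and their relation to earlier work.

**1.1. $U$-processes and dimension estimation.** Let $(Z_n)_{n\in\mathbf Z}$ be a stationary process with values in a Polish space. Its coefficient of absolute regularity $\beta_k$ is the total variation distance between the law of $((Z_i)_{i\le0},(Z_i)_{i\ge k})$ and the product of the two marginals.

**Definition 1.1.** An integrable $\mathbf R^d$-valued process $X_n=\Phi((Z_{n+i})_{i\in\mathbf Z})$ is a *1-approximating functional* with constants $(a_k)$ if
$$E|X_0-E(X_0\mid Z_{-k},\dots,Z_k)|\le a_k .$$

Throughout, $(X_n)$ is such a process, with marginal law $F$ and values in a Borel set $S$.

**Definition 1.2.** A *monotone family* consists of measurable symmetric kernels $h_t:S^m\to[0,1]$, $t\in\mathbf R$, such that each map $t\mapsto h_t(x)$ is nondecreasing, right-continuous, and constant on $(-\infty,0)$ and on $[1,\infty)$.

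Let $U_n(h)$ be the average of $h(X_{i_1},\dots,X_{i_m})$ over distinct indices in $[1,n]$. Write $h^{(j)}$ for the function of $j$ variables obtained by integrating the other variables with respect to $F$, and put $U(t)=h_t^{(0)}$. With $\pi_jh=(\delta_{x_1}-F)\cdots(\delta_{x_j}-F)F^{m-j}h$, Hoeffding's decomposition is $U_n(h)=\sum_j\binom mjU_n(\pi_jh)$. We study the processes
$$T_{n,r}(t)=n^{r/2}\Big(U_n(h_t)-\sum_{j<r}\binom mjU_n(\pi_jh_t)\Big),\qquad 1\le r\le m .$$
Thus $T_{n,1}(t)=\sqrt n\,(U_n(h_t)-U(t))$ is the usual $U$-process. For $h_t(x,y)=1\{\|x-y\|\le t\}$, the statistic $U_n(h_t)$ is the sample correlation integral, from which the Grassberger–Procaccia dimension estimator is computed.

**Example 1.1.** Let $X_{n+1}=2X_n \bmod 1$ with $X_0$ uniform, and measure distances along the circle. Balls of equal radius have equal mass, so $\pi_1h_t=0$ and the Gaussian limit of $T_{n,1}$ is identically zero. The error of the correlation integral is described by $T_{n,2}$. We compute its limit in Section 5.

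**1.2. Earlier work and results.** Borovkova, Burton and Dehling [7, Theorem 9] proved that $T_{n,1}$ has a Gaussian limit when $m=2$. They assume that $U(t)$ and all the functions $Eh_t(X_0,X_k)$ are uniformly Lipschitz, and that the kernels satisfy a continuity condition. Their summability conditions imply, among other things, that $\beta_k=O(k^{-6})$ and $a_k=O(k^{-8})$.

Wendler [18] obtained an almost sure Gaussian approximation under a variation condition and the rates $\beta_k=O(k^{-8})$, $a_k=O(k^{-12})$. For observations that are themselves mixing, first-order results for classes of kernels are due to Arcones and Yu [2] and Kroll [14]. Giraudo [12] gives recent results for a single kernel.

Limits of higher order, uniform over a class of kernels, were found for independent data by Nolan and Pollard [16] and Arcones and Giné [1]. Degenerate statistics of weakly dependent data have been studied by Borisov and Zhechev [6], Leucht [15], Beutner and Zähle [4], and Denker and Gordin [10], in each case for one kernel at a time. We know of no higher-order theorem for general monotone families under weak dependence, even for absolutely regular observations.

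Theorem 1 gives the joint convergence of $T_{n,1},\dots,T_{n,r}$ under three conditions, stated precisely in Section 2.1:

- $h^{(r-1)}_t$ is uniformly $\kappa$-Hölder in $t$;
- $\beta_k=O(k^{-b})$ with $b>r$, and the approximation error of the kernels, integrated over $t$, is $O(k^{-a})$ with $a>r(1+\kappa)/(2\kappa)$;
- for even $r$, certain expectations are continuous in $t$.

The main contribution is the case $r\ge2$. For $m=r=2$, the Hoeffding remainder, shown in [7] to be uniformly $o_P(n^{-1/2})$, has a limit process at the scale $n^{-1}$.

The case $r=1$ contains Theorem 9 of [7] and needs less. For correlation integrals of bounded data with Lipschitz $U$, it requires only $\beta_k+a_k=O(k^{-1-\epsilon})$, and no regularity of joint distributions.

Theorem 2 shows that the condition on $a$ is optimal for all $r$ and $\kappa$. It also shows that, for $\kappa=1$, the threshold for $b$ cannot be lowered while the condition on $a$ is kept.

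## 2. BASIC DEFINITIONS AND INEQUALITIES

This section contains the assumptions and the main estimate, Proposition 2.6. The estimate is proved by comparing a sample of size $n$ with independent blocks of length nearly $n$, and then repeating the comparison inside the blocks. Induction over block lengths is a classical way to bound moments of mixing sums, see Ibragimov [13]. Here we apply it to the supremum of the whole process. Probability spaces are enlarged whenever necessary.

**2.1. Conditions.** Let $X^1,\dots,X^m$ be independent copies of the process. A *tuple* is a vector $\xi=(X^{c_1}_{i_1},\dots,X^{c_m}_{i_m})$ in which the pairs $(c_l,i_l)$ are distinct. We call the $i_l$ its *times*. The laws of tuples are called *admissible*. For $m=2$ they are $F\times F$ and the laws of $(X_0,X_k)$, $k\neq0$.

**Definition 2.1.** The *integrated modulus* of the family is
$$\psi(\epsilon)=\sup E\Big[1_A\int_{-1}^2|h_t(\xi)-h_t(\xi')|\,dt\Big].$$
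The supremum is over all random vectors $\xi,\xi'$ with admissible laws and all events $A$ such that $E[1_A|\xi_l-\xi_l'|]\le\epsilon$ for every $l$.

Fix $r\in\{1,\dots,m\}$ and $\kappa\in(0,1]$. The following conditions are in force until the end of Section 4.2.

- **(A1)** $|h_t^{(r-1)}(x)-h_{t'}^{(r-1)}(x)|\le C|t-t'|^\kappa$ for all $x\in S^{r-1}$ and $t,t'\in\mathbf R$.
- **(A2)** $\beta_k=O(k^{-b})$ and $\psi(2a_k)=O(k^{-a})$, where $b>r$ and $a>r(1+\kappa)/(2\kappa)$.
- **(A3)** If $r$ is even, then $t\mapsto Eh^{(r)}_t(X^1_0,X^1_{\ell_1},\dots,X^{r/2}_0,X^{r/2}_{\ell_{r/2}})$ is continuous for all $\ell_1,\dots,\ell_{r/2}\ge1$.

**Example 2.1.** (i) Let $h_t=1\{\chi\le t\}$ with $\chi:S^m\to[0,1]$ symmetric and Lipschitz. Then $\int|h_t(x)-h_t(y)|\,dt=|\chi(x)-\chi(y)|$, so $\psi(\epsilon)\le C\epsilon$ for every process.

(ii) Assume the hypotheses of [7, Theorem 9], with kernels right-continuous in $t$ and extended by constants outside $[0,1]$. The 1-continuity condition of [7] says that
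$$E\big[|h_t(\xi_1,\xi_2)-h_t(\xi_1',\xi_2)|\,1\{|\xi_1-\xi_1'|\le\epsilon\}\big]\le\phi(\epsilon)$$
when $(\xi_1,\xi_2)$ is admissible and $\xi_1'$ has law $F$. As in [7, Lemma 2.14], it applies to either argument. Changing one argument at a time and using Markov's inequality gives $\psi(\epsilon)\le6\phi(\sqrt\epsilon)+6\sqrt\epsilon$. Conditions (5.2), (3.13) and (3.14) of [7] now imply (A1) and (A2) with $r=\kappa=1$ and $a=b=4$.

Put $f_t=\pi_rh_t$ and
$$J_t(x)=h_t(x)-\sum_{|K|<r}\pi_{|K|}h_t(x_K)=\sum_{|K|\ge r}\pi_{|K|}h_t(x_K),$$
where $K$ ranges over subsets of $\{1,\dots,m\}$. Then $T_{n,r}(t)=n^{r/2}U_n(J_t)$. Integrating $J_t$ in $m-r$ variables gives $f_t$, and integrating it in more variables gives zero. By (A1), $h_t-J_t$ is uniformly $\kappa$-Hölder in $t$. Hence
$$J_t\le J_{t'}+C(t'-t)^\kappa\qquad(t\le t').\tag{2.1}$$

The family $h^{(r)}_t$ satisfies (A1)–(A3) with $m=r$, and for that family $J_t$ is replaced by $f_t$. Indeed, its modulus is at most $\psi$, as one sees by appending the same $m-r$ independent coordinates to $\xi$ and $\xi'$. If one coordinate of an admissible $r$-vector $\xi$ is independent of the others, then monotonicity and (A1) give
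$$E|f_t(\xi)-f_{t'}(\xi)|\le C|t-t'|^\kappa .\tag{2.2}$$

Let $\alpha=\kappa/(1+\kappa)$. By (A2) we can fix $p>2$, and then $\omega\in(0,1/8)$, such that
$$\vartheta:=\min(a\alpha,\,a/p,\,b/p)>r/2,\qquad(1-4\omega)\vartheta\ge r/2+5\omega .$$
With $g_n=\lceil n^{1-4\omega}\rceil$ this gives
$$(n/g_n)\,g_n^{-\vartheta}\le n^{-r/2-\omega}.\tag{2.3}$$
The letters $C$ and $\gamma$ denote positive constants that may change from line to line. We write $\|Y\|_*=\|\sup_t|Y(t)|\|_p$.

**2.2. Coupling lemmas.** The first lemma is the construction of [7, Lemma 2.5 and Theorem 3], which rests on the work of Berbee [3].

**Lemma 2.2.** *Let $D_1,\dots,D_\nu$ be finite intervals of integers at mutual distances at least $3g$. There are independent blocks $(X_i^*)_{i\in D_u}$, $u\le\nu$, with the laws of $(X_i)_{i\in D_u}$, and an event $A$ such that $P(A^c)\le\nu\beta_g$ and $E[1_A|X_i-X_i^*|]\le2a_g$ for all $i\in\bigcup_u D_u$.*

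*Proof.* Enlarge each interval by $g$ on both sides. The joint law of the corresponding segments of $Z$ is within $\nu\beta_g$ of the product law in total variation. Take a maximal coupling with independent segments, and let $A$ be the event that all segments agree. Extend the new segments to independent copies of $Z$, and compute $X_i^*$, $i\in D_u$, from the $u$th copy. On $A$, the approximation $E(X_i\mid Z_{i-g},\dots,Z_{i+g})$ coincides with its starred analogue. The triangle inequality gives the claim. □

We apply the lemma independently to the copies $X^c$, with at most $\nu$ intervals in each, and let $A$ be the intersection of the good events. A tuple $\xi$ with times in these intervals has a starred version $\xi^*$, whose law is again admissible. The kernel $J_t$ is a linear combination of $h_t$ and its partial integrals. Therefore
$$E\Big[1_A\int_{-1}^2|J_t(\xi)-J_t(\xi^*)|\,dt\Big]\le Cg^{-a},\qquad P(A^c)\le C\nu g^{-b}.\tag{2.4}$$

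Next we turn this integrated bound into a uniform one. The argument is the usual comparison of the Kolmogorov and Wasserstein distances, used for dependent data by Dedecker and Prieur [8].

**Lemma 2.3.** *(i) Let $\bar J(t)$ and $\bar J^*(t)$ be the averages of $J_t(\xi)$ and $J_t(\xi^*)$ over a set of such tuples. There is a random variable $\rho>0$ with $\|\rho\|_p\le C\nu g^{-\vartheta}$ such that, for all $t$,*
$$\inf_{|t'-t|\le\rho}\bar J^*(t')-C\rho\le\bar J(t)\le\sup_{|t'-t|\le\rho}\bar J^*(t')+C\rho .$$
*The same holds with $\bar J$ and $\bar J^*$ interchanged.*

*(ii) If $m=r$ and one coordinate of $\xi^*$ is independent of the others, then $E|f_t(\xi)-f_t(\xi^*)|\le C\nu g^{-\vartheta}$ for all $t$.*

*Proof.* (i) Put $\Delta=1_A\int_{-1}^2|\bar J-\bar J^*|\,dt$ and $\rho=\Delta^\alpha+1_{A^c}+g^{-\vartheta}$. Since $\Delta$ is bounded, $\|\Delta^\alpha\|_p\le C(E\Delta)^{\min(\alpha,1/p)}$. So (2.4) gives the bound on $\|\rho\|_p$.

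If $\rho\ge1$, the inequalities hold because $J_t$ is bounded. Otherwise $A$ occurs. The integrand of $\Delta$ is constant on both half-lines, so its integral over any interval of length $\epsilon\le1$ is at most $\Delta$. By (2.1),
$$\bar J(t)\le\frac1\epsilon\int_t^{t+\epsilon}\bar J(t')\,dt'+C\epsilon^\kappa\le\sup_{t\le t'\le t+\epsilon}\bar J^*(t')+\frac\Delta\epsilon+C\epsilon^\kappa .\tag{2.5}$$
Take $\epsilon=\rho^{1/\kappa}\le\rho$. Then $\Delta/\epsilon\le\rho^{1/\alpha-1/\kappa}=\rho$. The lower bound follows in the same way from the interval $[t-\epsilon,t]$. The argument is symmetric in $\bar J$ and $\bar J^*$.

(ii) Apply (2.5) and its lower counterpart to the single tuple $\xi$, with $\epsilon=g^{-a/(1+\kappa)}$. Together with (2.1) they give, on $A$,
$$f_{t-\epsilon}(\xi^*)-\Delta/\epsilon-C\epsilon^\kappa\le f_t(\xi)\le f_{t+\epsilon}(\xi^*)+\Delta/\epsilon+C\epsilon^\kappa .$$
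By (2.2) and (2.4), the expectation in (ii) is at most $C(g^{-a\alpha}+\nu g^{-b})$. □

**2.3. Inequalities for independent variables.** A function of independent variables is *canonical* if its integral in each single variable is zero.

**Lemma 2.4.** *Let $B_1,\dots,B_\nu$ be independent. For each set $V$ of $v$ indices, let $G_V$ be a canonical $\mathbf R^N$-valued function of $(B_u)_{u\in V}$, where $N\ge2$. Then, for $q\ge2$,*
$$\Big\|\,\Big|\sum_VG_V\Big|_\infty\Big\|_q\le C_{q,v}(\log N)^{v/2}\Big(\sum_V\big\|\,|G_V|_\infty\big\|_q^2\Big)^{1/2}.$$

*Proof.* By Pinelis [17, Proposition 2.1 and Theorem 2.6], martingale differences $d_u$ in $\ell^z$, $z\ge2$, satisfy
$$\Big\|\,\Big|\sum_u d_u\Big|_z\Big\|_q\le C_q\sqrt z\,\Big\|\Big(\sum_u|d_u|_z^2\Big)^{1/2}\Big\|_q .$$
By Minkowski's inequality, the last norm is at most $(\sum_u\||d_u|_z\|_q^2)^{1/2}$. For $z=2+\log N$, the norms $|\cdot|_z$ and $|\cdot|_\infty$ differ by a factor of at most $e$. Take $d_u=\sum_{\max V=u}G_V$ and use induction on $v$, conditionally on $B_u$. The case $v=0$ is trivial. □

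We also use two known results. Let the $B_u$ be i.i.d., let $G$ be a symmetric canonical kernel of degree $s\ge1$, and put
$$Y_\nu(G)=\nu^{-s/2}\sum_{u_1,\dots,u_s\le\nu\text{ distinct}}G(B_{u_1},\dots,B_{u_s}).$$
By orthogonality, $\|Y_\nu(G)\|_2\le\sqrt{s!}\,\|G\|_2$. The Bernstein inequality of Arcones and Giné [1, Proposition 2.3(c)] states that
$$P(|Y_\nu(G)|>x)\le c_1\exp\Big(-\frac{c_2x^{2/s}}{\|G\|_2^{2/s}+(\|G\|_\infty x^{1/s}\nu^{-1/2})^{2/(s+1)}}\Big),$$
where $c_1,c_2>0$ depend only on $s$. Integration gives, for every $q<\infty$,
$$\|Y_\nu(G)\|_q\le C_{q,s}\big(\|G\|_2+\nu^{-1/2}\|G\|_\infty\big).\tag{2.6}$$

By Dynkin and Mandelbaum [11], for square integrable $G$,
$$Y_\nu(G)\xrightarrow{d}I_s(G)\qquad(\nu\to\infty),\tag{2.7}$$
jointly for finitely many kernels of any degrees. Here $I_s$ is the multiple Wiener–Itô integral whose control measure is the law of $B_1$. For $s=0$ we set $Y_\nu(G)=I_0(G)=G$.

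**2.4. A maximal inequality.** For a set $\mathcal I$ of tuples, let $\Sigma_{\mathcal I}(t)=\sum_{\xi\in\mathcal I}J_t(\xi)$. Let $M(n)$ be the maximum of $\|\Sigma_{\mathcal I}\|_*$ over all sets of tuples with times in $[1,n]$. Such a set has at most $(mn)^m$ elements. Allowing arbitrary sets is what makes the induction possible. We use the grid
$$\mathbb T_n=\{i/N:-1\le i\le N\},\qquad N=\lceil n^{m/\kappa}\rceil .$$

Suppose that the coupling of Section 2.2 is applied to intervals in $[1,n]$ of length at most $k$, and that they contain all times of the tuples in $\mathcal I$. Group the terms of the starred sum by the sequence $\mathbf u=(u_1,\dots,u_m)$ of blocks containing their coordinates. This gives $\Sigma^*_{\mathcal I}=\sum_{\mathbf u}G_{\mathbf u}$. Writing $E_u$ for integration over block $u$, we have
$$G_{\mathbf u}=\sum_{V\subset\{u_1,\dots,u_m\}}G_{\mathbf u,V},\qquad G_{\mathbf u,V}=\prod_{u\in V}(1-E_u)\prod_{u\notin V}E_u\;G_{\mathbf u}.$$
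We call $G_{\mathbf u,V}$ *principal* if, for some $j$, exactly $j$ blocks occur twice in $\mathbf u$, none occurs more often, and $V$ consists of $r-2j$ blocks that occur once.

**Lemma 2.5.** *Let $n\ge2$ and $\Theta=(\log n)^{m/2}\nu^{m-r/2}M(k)$.*

*(i) We have $\|\Sigma^*_{\mathcal I}\|_*\le C\Theta+C$. If every tuple has a coordinate in one of at most $\delta\nu$ given blocks, then $\Theta$ may be replaced by $\sqrt\delta\,\Theta$.*

*(ii) The sum $R$ of the non-principal terms satisfies $\|\max_{\mathbb T_n}|R|\|_p\le C\nu^{-1/2}\Theta$.*

*Proof.* The blocks in $\mathbf u$ are distributed as segments of independent copies of the process. Hence $\|G_{\mathbf u}\|_*\le M(k)$ and $\|G_{\mathbf u,V}\|_*\le2^mM(k)$.

Fix which coordinates share a block, and which of these groups of coordinates correspond to $V$. There are boundedly many such patterns. Let $w$ be the number of distinct blocks, and let $v=|V|$. If $n_V$ sequences $\mathbf u$ of this pattern produce the set $V$, then $n_V\le C\nu^{w-v}$ and $\sum_Vn_V\le C\nu^w$. By Lemma 2.4, the maximum over $\mathbb T_n$ of the contribution of the pattern has $L^p$ norm at most
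$$C(\log n)^{m/2}\Big(\sum_Vn_V^2\Big)^{1/2}M(k)\le C(\log n)^{m/2}\nu^{w-v/2}M(k).$$
Under the additional assumption in (i), $\sum_Vn_V\le C\delta\nu^w$, which gives the factor $\sqrt\delta$.

Let $e$ be the number of coordinates lying in repeated blocks, and let $v'$ be the number of unrepeated blocks in $V$. In $G_{\mathbf u,V}$, the kernel $J_t$ is integrated with respect to $F$ in $m-e-v'$ variables. So the term vanishes unless $e+v'\ge r$. As $w\le m-e/2$, a nonvanishing term satisfies
$$w-v/2\le m-(e+v')/2\le m-r/2 .$$
Equality holds throughout exactly for the principal terms. For the other terms the deficit is at least $1/2$. This proves (ii), and it proves (i) on the grid. By (2.1), passing from the grid to all $t$ costs at most $Cn^mN^{-\kappa}\le C$. □

**Proposition 2.6.** *For every $\epsilon>0$,*
$$M(n)\le C_\epsilon n^{m-r/2+\epsilon}.\tag{2.8}$$
*Moreover, let $\Gamma$ be a union of $O(n^{1-\omega}/g_n)$ intervals of length $g_n$. If every tuple in $\mathcal I$ has all its times in $[1,n]$ and at least one time in $\Gamma$, then*
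$$\|\Sigma_{\mathcal I}\|_*\le Cn^{m-r/2-\omega/3}.\tag{2.9}$$

*Proof.* Put $g=g_n$. Cut $[1,n]$ into consecutive cells of length $3g$, and colour them cyclically with $m+1$ colours. Every tuple misses some colour. Splitting $\mathcal I$ into $m+1$ parts, we may assume that all tuples miss the same colour. Their times then lie in at most $\nu=\lceil2n/g\rceil$ intervals of length at most $3mg$, at mutual distances at least $3g$.

By Lemma 2.3(i) and (2.3),
$$\|\Sigma_{\mathcal I}\|_*\le\|\Sigma^*_{\mathcal I}\|_*+Cn^{m-r/2-\omega}.\tag{2.10}$$
Lemma 2.5(i) now shows that $\mu(n)=M(n)/n^{m-r/2}$ satisfies
$$\mu(n)\le C(\log n)^{m/2}\big(1+\mu(3mg_n)\big).$$
Suppose that $K\ge1$ and $\mu(i)\le Ki^\epsilon$ for all $i<n$. For large $n$, the right side is at most $CK(\log n)^{m/2}n^{\epsilon-4\omega\epsilon}$. This is at most $Kn^\epsilon$ once $n$ exceeds a threshold that does not depend on $K$. Choosing $K$ to cover the values below the threshold proves (2.8).

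For (2.9), note that $\Gamma$ meets $O(n^{-\omega}\nu)$ of the intervals. Apply (2.10), Lemma 2.5(i) with $\delta=Cn^{-\omega}$, and (2.8) with small $\epsilon$. □

## 3. LIMIT THEOREMS FOR $U$-STATISTICS OF BLOCKS

The principal terms are $U$-statistics of independent blocks, but their kernels depend on the block length. In this section we show that the kernels for different lengths are almost consistent. From this we derive their regularity and the convergence of finite-dimensional distributions.

**3.1. Block kernels.** Call an integer $k$ a *block length for $n$* if $n^{1-3\omega}\le k\le n^{1-\omega}$. The *standard blocking* then consists of $\nu=\lfloor n/(k+3g_n)\rfloor$ intervals of length $k$ in $[1,n]$, each followed by a gap of length $3g_n$. For large $n$ we have $n^\omega/C\le\nu\le n/g_n$ and $\nu k/n=1+O(n^{-\omega})$.

The gaps and the final piece of $[1,n]$ are covered by $O(\nu+k/g_n)=O(n^{1-\omega}/g_n)$ intervals of length $g_n$. Let $\mathcal I$ be a set of tuples with times in $[1,n]$, and let $\mathcal I_0$ consist of those whose times all lie in the blocks. Proposition 2.6 gives
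$$\big\|n^{r/2-m}\Sigma_{\mathcal I}-(\nu k)^{r/2-m}\Sigma_{\mathcal I_0}\big\|_*\le Cn^{-\omega/3}.\tag{3.1}$$

For $0\le j\le r/2$, $s=r-2j$ and $x^1,\dots,x^s\in S^k$, define
$$H^j_{k,t}(x^1,\dots,x^s)=k^{-r/2}\sum Ef_t\big(x^1_{i_1},\dots,x^s_{i_s},X^1_{l_1},X^1_{l'_1},\dots,X^j_{l_j},X^j_{l'_j}\big).$$
All indices run through $[1,k]$, subject to $l_1\ne l'_1,\dots,l_j\ne l_j'$. This kernel is symmetric, and it is canonical for the law of $(X_1,\dots,X_k)$. Its norms are taken with respect to products of that law. By Jensen's inequality and (2.8) for the family $h_t^{(r)}$,
$$\big\|\sup_t|H^j_{k,t}|\big\|_p\le C_\epsilon k^\epsilon\qquad\text{for every }\epsilon>0.\tag{3.2}$$

**Lemma 3.1.** *Let $s\ge1$, let $n$ be large, and let $k$ be a block length for $n$. Put $B^c=(X^c_1,\dots,X^c_n)$. Let $B_1^{*c},\dots,B_\nu^{*c}$ be the independent blocks coupled to its standard blocking. Then, uniformly in $t$,*
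$$\Big\|H^j_{n,t}(B^1,\dots,B^s)-\nu^{-s/2}\sum_{u_1,\dots,u_s=1}^\nu H^j_{k,t}(B^{*1}_{u_1},\dots,B^{*s}_{u_s})\Big\|_2\le Cn^{-\gamma}.\tag{3.3}$$

*Proof.* We may assume that $m=r$. Let $\mathcal I$ consist of all tuples with times in $[1,n]$ whose coordinates come, in this order, from the copies
$$1,\dots,s,\ s+1,s+1,\ \dots,\ s+j,s+j .$$
Let $\mathcal G$ be generated by the first $s$ copies and their starred blocks. The first term in (3.3) is $E(n^{-r/2}\Sigma_{\mathcal I}(t)\mid\mathcal G)$. The second is $E((\nu k)^{-r/2}\Sigma^*_{\mathcal I_0}(t)\mid\mathcal G)$. Indeed, a tuple contributes zero if one of its $j$ pairs is split between two blocks, and there are $\nu^j$ choices of blocks for unsplit pairs.

By (3.1), it remains to bound the $L^2$ norm of $R=(\nu k)^{-r/2}(\Sigma_{\mathcal I_0}(t)-\Sigma^*_{\mathcal I_0}(t))$. Since $s\ge1$, Lemma 2.3(ii) and (2.3) give $\|R\|_1\le Cn^{-\omega}$. Lemma 2.3(i) and (2.8) give $\|R\|_p\le C_\epsilon n^\epsilon$. As $p>2$, interpolation with a small enough $\epsilon$ finishes the proof. □

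We shall iterate this lemma along chains. If $k_0$ is large and $k\ge k_0^2$, there is a decreasing chain of integers from $k$ to $k_0$ in which each term is a block length for its predecessor. To construct it, pass from $i$ to $k_0$ if $i^{1-3\omega}\le k_0$, and to $\lfloor i^{1-\omega}\rfloor$ otherwise. The inequality $k_0\le i^{1-\omega}$ holds at the start. It is preserved until the last step, because $\lfloor i^{1-\omega}\rfloor^{1-\omega}\ge i^{1-3\omega}$ for large $i$. The terms at least halve at each step, so the sum of $i^{-\gamma}$ over the chain is at most $Ck_0^{-\gamma}$.

**Lemma 3.2.** *(i) If $s\ge1$, then for all $k$ and all $t,t'\in[-1,1]$,*
$$\|H^j_{k,t}\|_2\le C,\qquad\|H^j_{k,t}-H^j_{k,t'}\|_2\le C|t-t'|^\gamma .$$

*(ii) If $r$ is even, then $H^{r/2}_{k,t}$ converges as $k\to\infty$, uniformly in $t$, to the continuous function*
$$\sum_{\ell_1,\dots,\ell_{r/2}\in\mathbf Z\setminus\{0\}}Ef_t\big(X^1_0,X^1_{\ell_1},\dots,X^{r/2}_0,X^{r/2}_{\ell_{r/2}}\big).\tag{3.4}$$

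*Proof.* (i) The summands in (3.3) are orthogonal, and so are their increments in $t$. Hence each of the two norms changes by at most $Cn^{-\gamma}$ when $n$ is replaced by a block length for $n$. Along a chain ending at $k_0$, the total change is at most $Ck_0^{-\gamma}$. A fixed $k_0$ gives the first bound, and it also gives the second when $|t-t'|$ is bounded away from zero.

By (2.2), the second norm is at most $Ck^{r/2}|t-t'|^{\kappa/2}$. Use this estimate for $k<k_0^2$, and a chain for $k\ge k_0^2$. In both cases the norm is at most $Ck_0^r|t-t'|^{\kappa/2}+Ck_0^{-\gamma}$. For small $|t-t'|>0$, take $k_0=\lfloor|t-t'|^{-\kappa/(4r)}\rfloor$.

(ii) The function $H^{r/2}_{k,t}$ is the series (3.4) with weights $\prod_i(1-|\ell_i|/k)_+$. Consider a term with $L=\max_i|\ell_i|\ge3$. Apply the coupling with $g=\lfloor L/3\rfloor$, placing the two members of a widest pair in separate intervals. Use a single interval in each other copy. The starred expectation is zero, so Lemma 2.3(ii) bounds the term by $CL^{-\vartheta}$. This is summable over $\mathbf Z^{r/2}$, since $\vartheta>r/2$. Each term is continuous by (A1) and (A3), and the claim follows. □

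**3.2. Finite-dimensional convergence.** Write $Y^j_{\nu,k}(t)=Y_\nu(H^j_{k,t})$, computed from i.i.d. blocks distributed as $(X_1,\dots,X_k)$. The last step of the next proof is the approximation argument of Dehling, Durieu and Volný [9].

**Lemma 3.3.** *Fix finitely many pairs $(j,t)$ with $t\in[0,1]$. The vector $(I_{r-2j}(H^j_{k,t}))_{j,t}$ converges in distribution as $k\to\infty$. The vector $Y_{\nu,k}=(Y^j_{\nu,k}(t))_{j,t}$ converges to the same limit whenever $\nu,k\to\infty$.*

*Proof.* Lemma 3.2(ii) deals with the components having $s=0$, so assume that $s\ge1$.

Let $k'$ be a block length for $k$. Couple each block $B_u$, independently in $u$, with $\nu'$ independent blocks of length $k'$, as in Lemma 3.1. The difference in (3.3), with $(k,k')$ in place of $(n,k)$, is a symmetric canonical kernel of the i.i.d. variables consisting of $B_u$ and its coupled blocks. Its normalized sum therefore has $L^2$ norm at most $Ck^{-\gamma}$.

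Thus $Y^j_{\nu,k}(t)$ is within $Ck^{-\gamma}$, in $L^2$, of the part of $Y^j_{\nu\nu',k'}(t)$ in which the short blocks belong to different long blocks. The omitted terms form a fraction $O(1/\nu)$ of all terms. By orthogonality and Lemma 3.2(i), they contribute $O(\nu^{-1/2})$. In the bounded Lipschitz metric $d_{BL}$ between laws, we obtain
$$d_{BL}(Y_{\nu,k},Y_{\nu\nu',k'})\le C(k^{-\gamma}+\nu^{-1/2}).$$

Iterate along a chain from $k$ to a large fixed $k_0$. The number of blocks at least doubles at each step. Hence, for some $\tilde\nu\ge\nu$,
$$d_{BL}(Y_{\nu,k},Y_{\tilde\nu,k_0})\le C(k_0^{-\gamma}+\nu^{-1/2}).$$
By (2.7),
$$\limsup_{\nu,k\to\infty}d_{BL}\big(Y_{\nu,k},(I_{r-2j}(H^j_{k_0,t}))_{j,t}\big)\le Ck_0^{-\gamma}.$$
So the laws of the Wiener–Itô vectors form a Cauchy sequence. The metric is complete, and both assertions follow. □

## 4. $U$-PROCESSES

We now state the main theorem and reduce its proof to a chaining lemma. Afterwards we examine how far its conditions can be weakened.

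**4.1. The invariance principle.**

**Theorem 1.** *Let $(X_n)$ be a 1-approximating functional of an absolutely regular process, and let $(h_t)$ be a monotone family of degree $m$. Suppose that (A1)–(A3) hold for some $1\le r\le m$ and $\kappa\in(0,1]$. Then $(T_{n,1},\dots,T_{n,r})$ converges weakly in $D[0,1]^r$ to a process $(Q_1,\dots,Q_r)$ with continuous paths. The finite-dimensional distributions of $Q_r$ are the limits, as $k\to\infty$, of those of*
$$\sum_{0\le j\le r/2}\lambda_j\,I_{r-2j}(H^j_{k,t}),\qquad\lambda_j=\frac{m!}{(m-r)!\,(r-2j)!\,j!\,2^j}.\tag{4.1}$$

*Proof.* Use the standard blocking with $k=\lfloor n^{1-\omega}\rfloor$, so that $\nu$ is of order $n^\omega$. Let $\mathcal I$ be the set of all tuples from the first copy with times in $[1,n]$, and put
$$T_n^0=(\nu k)^{r/2-m}\Sigma_{\mathcal I_0},\qquad T_n^*=(\nu k)^{r/2-m}\Sigma^*_{\mathcal I_0}.$$
By (3.1) and (2.8), $\|T_{n,r}-T_n^0\|_*\to0$.

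We compute the principal terms of $T_n^*$. There are $\lambda_j$ ways to select, among the $m$ coordinates, $j$ unordered pairs and $s=r-2j$ single coordinates whose blocks form $V$. Once the blocks of these $s$ coordinates are given, there are $\nu^{j+m-r}(1+O(1/\nu))$ choices of distinct blocks for the pairs and the remaining coordinates. Integrating $J_t$ over the remaining $m-r$ coordinates gives $f_t$. Hence $G_{\mathbf u,V}$ equals $k^{m-r/2}H^j_{k,t}$, evaluated at the blocks in $V$. The principal terms of $T_n^*$ therefore add up to
$$\sum_j\lambda_j\big(1+O(1/\nu)\big)Y^j_{\nu,k}(t).$$

By Lemma 2.4 and (3.2), $\|\max_{\mathbb T_n}|Y^j_{\nu,k}|\|_p\le C_\epsilon n^\epsilon$. Together with Lemma 2.5(ii) and (2.8), this gives
$$\Big\|\max_{t\in\mathbb T_n}\Big|T_n^*(t)-\sum_j\lambda_jY^j_{\nu,k}(t)\Big|\Big\|_p\le C_\epsilon\nu^{-1/2}n^\epsilon ,\tag{4.2}$$
which tends to zero for small $\epsilon$.

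By Lemma 4.1 below and Lemma 3.2(ii), the sum in (4.2) is asymptotically equicontinuous in probability on $\mathbb T_n$. If $t$ lies between neighbouring grid points $t_-<t_+$, then (2.1) gives
$$T_n^*(t_-)-Cn^{r/2-m}\le T_n^*(t)\le T_n^*(t_+)+Cn^{r/2-m}.$$
So $T_n^*$ is asymptotically equicontinuous in probability on $\mathbf R$. By Lemma 3.2, moving a fixed $t$ to a neighbouring grid point changes $Y^j_{\nu,k}(t)$ by $o(1)$ in $L^2$. Hence (4.2) and Lemma 3.3 give the convergence of the finite-dimensional distributions of $T_n^*$, with the stated limit. By [5, Theorems 15.1 and 15.5], $T_n^*$ converges weakly to a continuous process.

Finally, Lemma 2.3(i) gives
$$\sup_t|T_n^0(t)-T_n^*(t)|\le\sup_{|t-t'|\le\rho}|T_n^*(t)-T_n^*(t')|+Cn^{r/2}\rho .$$
By (2.3), $n^{r/2}\rho\to0$ in probability. So the right side tends to zero in probability, and $T_{n,r}$ converges to $Q_r$.

The hypotheses for $r$ imply those for every smaller order, with (A3) then following from (A1). The same $p$, $\omega$, blockings and couplings serve for all these orders. The proof of Lemma 3.3 therefore applies to all their components at once, which gives the joint convergence. □

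**Remarks.** (i) For $r=1$, formula (4.1) shows that $Q_1$ is centred Gaussian, with covariance
$$EQ_1(t)Q_1(t')=m^2\lim_{k\to\infty}\sum_{|\ell|<k}\Big(1-\frac{|\ell|}k\Big)\operatorname{Cov}\big(h^{(1)}_t(X_0),h^{(1)}_{t'}(X_\ell)\big).$$
By Lemma 2.3(ii), the covariances on the right are $O(|\ell|^{-\vartheta})$. In Example 2.1(ii) we may take $p=3$ and $\vartheta=4/3$, so the series converges absolutely. This recovers all assertions of [7, Theorem 9], without using condition (5.3) of that paper.

(ii) For $m=r=2$, the process $T_{n,2}$ is $n$ times the Hoeffding remainder. Its limit is the sum of a limit of double Wiener–Itô integrals and the drift $2\sum_{\ell\ge1}Ef_t(X_0,X_\ell)$.

**4.2. The chaining lemma.**

**Lemma 4.1.** *Let $s\ge1$, and let $k$ and $\nu$ be as in the proof of Theorem 1. For every $\eta>0$,*
$$\lim_{\delta\to0}\limsup_{n\to\infty}P\Big(\max_{t,t'\in\mathbb T_n,\ |t-t'|\le\delta}|Y^j_{\nu,k}(t)-Y^j_{\nu,k}(t')|>\eta\Big)=0 .$$

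*Proof.* Write $H_t=H^j_{k,t}$ and $\bar H=\sup_t|H_t|$. Let $\Pi=\prod_{u=1}^s(1-E_u)$ be the orthogonal projection onto the canonical kernels. Then $H_t=H_t'+H_t''$, where
$$H'_t=\Pi\big(H_t1\{\bar H\le\nu^{1/4}\}\big),\qquad H''_t=\Pi\big(H_t1\{\bar H>\nu^{1/4}\}\big).$$
By Lemma 2.4 and (3.2),
$$\big\|\max_{\mathbb T_n}|Y_\nu(H_t'')|\big\|_2\le C(\log n)^{s/2}\big\|\bar H1\{\bar H>\nu^{1/4}\}\big\|_2\le C(\log n)^{s/2}\nu^{-(p-2)/8}\|\bar H\|_p^{p/2}\to0 .$$

For distinct grid points, $|t-t'|\ge1/N$, and so $\nu^{-1/4}\le C|t-t'|^{\omega\kappa/(4m)}$. By (2.6) and Lemma 3.2(i),
$$\|Y_\nu(H_t')-Y_\nu(H'_{t'})\|_q\le C_q\big(\|H_t-H_{t'}\|_2+\nu^{-1/4}\big)\le C_q|t-t'|^\gamma .$$
Here $q$ is arbitrary, and $\gamma$ does not depend on $q$. The piecewise linear interpolation from the grid satisfies the same bound for all $t,t'$. Choose $q>1/\gamma$ and apply Kolmogorov's criterion [5, Theorem 12.3]. □

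**4.3. Optimality.**

**Theorem 2.** *Let $1\le r\le m$. In each of the following cases there are a bounded functional $(X_n)$ and a monotone family satisfying (A1) and (A3) for which $T_{n,r}$ is not tight in $D[0,1]$.*

*(i) $\kappa\in(0,1]$ is arbitrary, $Z$ is i.i.d., and $\psi(2a_k)=O(k^{-a})$ with $a=r(1+\kappa)/(2\kappa)$.*

*(ii) $\kappa=1$, $b\in(0,r)$ is arbitrary, $\beta_k=O(k^{-b})$, and $\psi(2a_k)=O(k^{-a})$ for some $a>r$.*

*Proof.* Both examples come from one construction. Let $n_l=2^l$ for $l\ge l_0$. Let $(\varepsilon_i)$ be i.i.d. standard normal, and put
$$u_l(i)=\operatorname{sign}(\varepsilon_{i+1}+\dots+\varepsilon_{i+n_l}).$$
The centred processes $v_l$, with values in $\{0,\pm1\}$, will either equal $u_l$ or be additional coordinates of $Z$. Set
$$X_i=\sum_lc_l\,(u_l(i),v_l(i))\in\mathbf R^2,\qquad c_{l_0}=1,\quad c_l=c_{l-1}n_l^{-a}/4 .$$
Let $S$ be the set of all such digit expansions. Two points whose $l$th digits differ are at distance at least $c_l/3$. In particular, $u_l$ and $v_l$ are functions on $S$. For $n_{L-1}\le k<n_L$ we may take $a_k=Cc_L$.

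Let $w_l$ be the symmetrization, in $m$ variables, of $v_l(x_1)u_l(x_2)\cdots u_l(x_r)$. Let $\tau_l$ be symmetric tent functions of height $\delta_l^\kappa$, supported on disjoint subintervals of $[0,1]$ with lengths $\delta_l$ and midpoints $t_l$. Let $\Lambda(t)$ be the total variation of $\sum_l\tau_l$ up to $t$, and define
$$h_t=\Lambda(t)+\sum_l\tau_l(t)w_l .$$
We take $\delta_l=n_l^{-r/(2\kappa)}$ in (i) and $\delta_l=l^{-2}$ in (ii). For large $l_0$ this is a monotone family, and $J_t=\sum_l\tau_l(t)w_l$.

If $\kappa=1$, the slopes of $t\mapsto h_t$ are at most $4$. If $\kappa<1$, the lengths $\delta_l$ are geometric, and the increments of $h_t$ are at most
$$C\sum_l\min(\delta_l^\kappa,|t-t'|\delta_l^{\kappa-1})\le C|t-t'|^\kappa .$$
So (A1) and (A3) hold. By Markov's inequality,
$$\psi(\epsilon)\le C\sum_l\delta_l^{1+\kappa}\min(E|v_l|,\epsilon/c_l).$$
In both cases we shall have $\delta_l^{1+\kappa}E|v_l|\le n_l^{-a}$. For $n_{L-1}\le k<n_L$ it follows that
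$$\psi(2a_k)\le C\sum_{l\ge L}n_l^{-a}+Cc_L/c_{L-1}=O(k^{-a}).$$

(i) Take $v_l=u_l$ and $Z_i=\varepsilon_i$. The event $u_l(1)=\dots=u_l(n_l)=1$ has probability at least
$$P\Big(\min_{0\le x\le1}\big(W(x+1)-W(x)\big)>0\Big)>0,$$
where $W$ is Brownian motion. On this event $T_{n_l,r}(t_l)=1$, whereas $T_{n_l,r}(t_l\pm\delta_l/2)=0$. Since $\delta_l\to0$, this rules out tightness.

(ii) Since $b<r$, we can choose $a>r$ with $a/b-a+r-1>0$. Put $\theta_l=n_l^{a/b}$. Let $v_l$ be a stationary Markov chain with $P(v_l=1)=P(v_l=-1)=\theta_l^{-b}/2$. At each step it is resampled from this law with probability $1/\theta_l$, and otherwise it keeps its value. Take the chains independent of each other and of $(\varepsilon_i)$, and put $Z_i=(\varepsilon_i,(v_l(i))_l)$. Then
$$\beta_k\le\sum_l2\theta_l^{-b}e^{-k/\theta_l}=O(k^{-b}).$$

The asymptotic variances of $v_l$ and $u_l$ are
$$\sigma_v^2=\theta_l^{-b}(2\theta_l-1),\qquad\sigma_u^2=\frac2\pi\sum_{|i|<n_l}\arcsin\Big(1-\frac{|i|}{n_l}\Big)\ge\frac2\pi n_l .$$
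Fix $l$, and express the sum over distinct indices in terms of power sums. Since $u_l^2=1$ and $Eu_lv_l=0$, the central limit theorem and the ergodic theorem give
$$T_{n,r}(t_l)\xrightarrow{d}l^{-2}\sigma_v\zeta\,\mathrm{He}_{r-1}(\sigma_u\zeta').$$
Here $\zeta,\zeta'$ are independent standard normal variables, and $\mathrm{He}_{r-1}$ is the monic Hermite polynomial. As $l\to\infty$, this limit is of order $l^{-2}n_l^{(a/b-a+r-1)/2}$, and its absolute value tends to infinity in probability. Hence $\sup_t|T_{n,r}(t)|$ is not bounded in probability. □

Theorem 2 does not decide the boundary case $b=r$. Nor does it exclude a smaller mixing exponent when $r\ge2$ and $a$ is large.

The next example shows that, for $r=2$, condition (A1) cannot be replaced by Lipschitz continuity of $U$.

**Example 4.1.** Let $(X_n)$ be generated by the doubling map on $[0,1]$. The pairs in which one point is an iterate of the other form a null set. Choose a symmetric compact set $K\subset[0,1]^2$ of positive area that avoids it. For $0<\eta<1/4$, put
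$$\chi(x,y)=\tfrac12\big(\max(x,y)+\eta\operatorname{dist}((x,y),K)\big),\qquad h_t=1\{\chi\le t\}.$$
Condition (A2) holds by Example 2.1(i). The function $U$ is Lipschitz, because $\chi$ increases at rate at least $1/4$ in the direction $(1,1)$.

Almost surely, an equation $\chi(X_i,X_j)=X_l/2$ with $i\ne j$ holds for at most one $\eta$. The same is true of an equality between two independent copies of $\chi(X_0,X_\ell)$. By Fubini's theorem, we can fix $\eta$ so that all these events have probability zero. Then (A3) holds, and $U_n(h_t)$ has no jump at any of the points $X_l/2$.

However, $h_t^{(1)}(x)$ jumps at $t=x/2$ by at least some $c>0$, for a set of $x$ of positive measure. By ergodicity, $T_{n,2}$ eventually has a jump of size at least $2c$. So it has no continuous limit.

## 5. APPLICATIONS TO DIMENSION ESTIMATION

We close by specializing Theorem 1 to correlation integrals. By Example 2.1(i), condition (A2) now involves only $\beta_k$ and $a_k$.

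**Corollary 5.1.** *Let $S$ have diameter at most $1$ in a norm $\|\cdot\|$, and let $h_t(x,y)=1\{\|x-y\|\le t\}$.*

*(i) Suppose that $U$ is $\kappa$-Hölder on $\mathbf R$, that $\beta_k=O(k^{-b})$ with $b>1$, and that $a_k=O(k^{-a})$ with $a>(1+\kappa)/(2\kappa)$. Then $T_{n,1}$ converges weakly to a continuous Gaussian process.*

*(ii) Suppose that $t\mapsto F\{y:\|x-y\|\le t\}$ is $\kappa$-Hölder on $\mathbf R$, uniformly in $x\in S$, and that no $\|X_0-X_\ell\|$, $\ell\ge1$, has an atom. If the rates in (i) hold with $b>2$ and $a>1+1/\kappa$, then $(T_{n,1},T_{n,2})$ converges weakly to a continuous process.*

**Example 5.1.** Let $X_n=X_{n-1}/3+2Z_n/3$, where the $Z_n$ are independent fair bits, as in [7, Example 1.11]. Here $F$ is the Cantor measure, and $U(3^{-j})\ge2^{-j}$. So $U$ is not Lipschitz, and [7, Theorem 9] does not apply.

The distribution function of $F$ is $\kappa$-Hölder with $\kappa=\log2/\log3$, and we may take $a_k=3^{-k}$. The difference $X_\ell-X_0$ is the sum of $(3^{-\ell}-1)X_0$ and an independent variable, so it has no atoms. Both parts of Corollary 5.1 therefore apply.

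**Example 5.2.** We return to Example 1.1, where $h_t(x,y)=1\{\operatorname{dist}(x-y,\mathbf Z)\le t\}$. The binary digits are independent, $a_k=O(2^{-k})$, and $h_t^{(1)}=2t$ on $[0,1/2]$. Each difference $X_\ell-X_0$ is uniform modulo $1$. Hence (A1)–(A3) hold with $r=2$ and $\kappa=1$, and the drift vanishes. We claim that
$$n\big(U_n(h_t)-2t\big)\xrightarrow{d}Q_2(t)=\sum_{q\ge1}\frac{2\sin2\pi qt}{\pi q}\big(\mathcal E_{o(q)}-1\big)\quad\text{in }D[0,\tfrac12].\tag{5.1}$$
Here $o(q)$ is the largest odd divisor of $q$, and $\mathcal E_1,\mathcal E_3,\dots$ are independent standard exponential variables. The series converges in $L^2$ for each $t$, and we take its continuous version.

To prove (5.1), let $e_q=k^{-1/2}\sum_{l=1}^k\exp(2\pi\mathrm i\,qx_l)$. The Fourier expansion of $f_t$ gives
$$I_2(H^0_{k,t})=\sum_{q\ge1}\frac{2\sin2\pi qt}{\pi q}\big(|I_1(e_q)|^2-1\big).$$
We have $Ee_qe_{q'}=0$. Moreover, $Ee_q\bar e_{q'}=(1-|j|/k)_+$ if $q'=2^jq$ with $j\in\mathbf Z$, and $Ee_q\bar e_{q'}=0$ otherwise. As $k\to\infty$, the variables $I_1(e_q)$ thus converge jointly to standard complex normal variables. These coincide for equal $o(q)$ and are independent otherwise. The terms with $q>R$ have total variance $O(1/R)$, uniformly in $k$. So (5.1) follows from Theorem 1.

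Finally, let $\hat\alpha_n=\sum_iw_i\log U_n(h_{t_i})$ be the Grassberger–Procaccia estimator, that is, the least squares slope over two or more fixed distinct radii $t_i\in(0,1/2)$. Its weights satisfy $\sum_iw_i=0$ and $\sum_iw_i\log t_i=1$. The delta method gives
$$n(\hat\alpha_n-1)\xrightarrow{d}\sum_i\frac{w_i\,Q_2(t_i)}{2t_i}.$$

## REFERENCES

1. Arcones, M.A., Giné, E. (1993). Limit theorems for $U$-processes. *Ann. Probab.* **21**, 1494–1542.
2. Arcones, M.A., Yu, B. (1994). Central limit theorems for empirical and $U$-processes of stationary mixing sequences. *J. Theoret. Probab.* **7**, 47–71.
3. Berbee, H.C.P. (1979). *Random Walks with Stationary Increments and Renewal Theory.* Mathematisch Centrum, Amsterdam.
4. Beutner, E., Zähle, H. (2014). Continuous mapping approach to the asymptotics of $U$- and $V$-statistics. *Bernoulli* **20**, 846–877.
5. Billingsley, P. (1968). *Convergence of Probability Measures.* Wiley, New York.
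6. Borisov, I.S., Zhechev, V.A. (2011). The functional limit theorem for canonical $U$-processes of dependent observations (Russian). *Sibirsk. Mat. Zh.* **52**, no. 4.
7. Borovkova, S., Burton, R., Dehling, H. (2001). Limit theorems for functionals of mixing processes with applications to $U$-statistics and dimension estimation. *Trans. Amer. Math. Soc.* **353**, 4261–4318.
8. Dedecker, J., Prieur, C. (2005). New dependence coefficients. Examples and applications to statistics. *Probab. Theory Related Fields* **132**, 203–236.
9. Dehling, H., Durieu, O., Volný, D. (2009). New techniques for empirical processes of dependent data. *Stochastic Process. Appl.* **119**, 3699–3718.
10. Denker, M., Gordin, M. (2014). Limit theorems for von Mises statistics of a measure preserving transformation. *Probab. Theory Related Fields* **160**, 1–45.
11. Dynkin, E.B., Mandelbaum, A. (1983). Symmetric statistics, Poisson point processes, and multiple Wiener integrals. *Ann. Statist.* **11**, 739–745.
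12. Giraudo, D. (2026). Functional central limit theorems for $U$-statistics of $\beta$-mixing data. arXiv:2605.30999.
13. Ibragimov, I.A. (1975). A note on the central limit theorem for dependent random variables. *Theory Probab. Appl.* **20**, 135–141.
14. Kroll, M. (2024). Extension of process convergence with application to Chatterjee's rank correlation. arXiv:2408.11547.
15. Leucht, A. (2012). Degenerate $U$- and $V$-statistics under weak dependence: asymptotic theory and bootstrap consistency. *Bernoulli* **18**, 552–585.
16. Nolan, D., Pollard, D. (1988). Functional limit theorems for $U$-processes. *Ann. Probab.* **16**, 1291–1298.
17. Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22**, 1679–1706; arXiv:1208.2200.
18. Wendler, M. (2012). $U$-processes, $U$-quantile processes and generalized linear statistics of dependent data. *Stochastic Process. Appl.* **122**, 787–807.
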